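\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Convergent Sparse Semi-Definite Hierarchy for Robust Domains of Attraction of Bounded-Degree Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a sparse sum-of-squares hierarchy for robust domains of attraction of state-constrained perturbed polynomial networks. The interaction graph has bounded degree, and the local polynomials have bounded degrees and coefficients. No small-gain, monotonicity or cascade structure is required. Given a uniformly attracted ball around the equilibrium, every feasible solution yields an inner approximation of the maximal domain. For each horizon $T$ and margin $\epsilon$, one level of the hierarchy, independent of the number $N$ of states and of size $O(N)$, recovers all states that reach this ball safely at time $T$ with margin $\epsilon$. This holds on all bounded-degree graphs for node-wise constraints. For a Euclidean ball constraint it holds on fractionally hyperfinite graphs, which include grids and bounded-degree planar graphs. On general bounded-degree graphs the Euclidean problem is NP-hard, and under the exponential time hypothesis the node-wise problem needs time doubly exponential in $T$. For node-wise constraints and a uniformly locally exponentially stable equilibrium, the attracted ball is certified by programs of the same kind. In that setting, a symmetric box lies in the maximal domain of an infinite symmetric network if and only if a finite program is feasible.
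\end{abstract}

\section{Introduction}
A robust domain of attraction consists of initial states whose trajectories respect a state constraint and converge to an equilibrium under every admissible time-varying perturbation. The systems for which such sets are most wanted, power grids for instance, have many states, each of which interacts with only a few others.

For polynomial systems, Xue, Wang, Zhan, Wang and She \cite{XWZ} obtained inner approximations of the maximal robust domain of attraction from one convex program, which relaxes the Zubov equation of \cite{GZ}. Related convergent hierarchies appear in \cite{HK,KHJ,JP,XFZ}, and rates for moment hierarchies of this type are studied in \cite{STL}. All of these programs are dense. With $N$ states and degree $k$ they contain matrices of order about $\binom{N+k/2}{N}$, and their convergence theory does not bound $k$ independently of $N$. The largest example in \cite{XWZ} is a sparse system with seven states, and that paper ends its discussion of it by naming scalability as the issue to be improved.

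Existing responses fall into two groups. Compositional methods assemble Lyapunov functions of subsystems under a comparison or small-gain condition, e.g., \cite{KA,Grune}. Such conditions are sufficient but not necessary. Separable approximations of value functions are obtained in \cite{SSGK} under an assumption of decaying sensitivity. The second group restricts the variables in the certificate. Tacchi, Cardozo, Henrion and Lasserre \cite{TCHL} proposed a sparse hierarchy for regions of attraction. They point out that the sparsity restriction prevents a proof of convergence, and that the region itself need not be sparse. Schlosser and Korda \cite{SK} retain convergence by decomposing the system into exact subsystems, which gives no reduction when the network is strongly connected. To our knowledge, no earlier hierarchy is both convergent and of size linear in $N$ for strongly connected nonlinear networks.

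In this paper we give such a hierarchy, where the size is measured at a fixed horizon and margin. Each program sees only a window of the graph, and treats the nodes just outside the window as additional perturbations. Thus the perturbed setting of \cite{XWZ} is needed even for an unperturbed network. The main contributions are as follows. All of them assume uniformly bounded local data (Assumption \ref{as:data}), and the first two assume a given attracted ball (Assumption \ref{as:seed}).
\begin{enumerate}
\item For node-wise constraints on any bounded-degree graph, programs of total size $O(N)$ recover every state with convergence time $T$ and margin $\epsilon$ (Theorem \ref{th:node}). The window radius and the degree are explicit and independent of $N$. The guarantee holds for every optimal solution.
\item For a Euclidean ball constraint, which couples all states and is the constraint used in the examples of \cite{XWZ}, the same holds on fractionally hyperfinite graphs (Theorem \ref{th:ball}).
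\item For node-wise constraints, a family of networks has local stability certificates of bounded size per node if and only if it is locally exponentially stable with common constants (Theorem \ref{th:seed}). For an infinite symmetric network with this stability, attraction of a symmetric box is equivalent to feasibility of a finite program, and no bound on the convergence time has to be assumed (Theorem \ref{th:sym}).
\item The graph condition in the second result cannot be dropped by any efficient method unless $\mathrm{P}=\mathrm{NP}$ (Proposition \ref{pr:np}). The constant in the first result is doubly exponential in $T$ on the worst graphs, and this is unavoidable under the exponential time hypothesis (Proposition \ref{pr:eth}).
\end{enumerate}

Several ingredients are borrowed. Treating omitted states as perturbations is due to Mitchell and Tomlin \cite{MT}. The error this causes is controlled by a propagation bound of Lieb--Robinson type \cite{LR,MPPT}. The differential inequality in our program is the finite-horizon one of \cite{HK,XFZ}. The averaging over partitions adapts Baker's shifting technique \cite{Baker}.

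Section \ref{sec:pre} states the problem. Section \ref{sec:comp} presents the hierarchy and its analysis. Section \ref{sec:ex} contains an example and the two lower bounds, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Subsection \ref{sub:rda} introduces networks and their robust domains of attraction, and Subsection \ref{sub:uni} introduces the uniform domains that we approximate.

We write $\mathbb{R}_k[\cdot]$ for the polynomials of degree at most $k$, and $\mu$ for Lebesgue measure. A \emph{box} is a product of compact intervals. For a box $Q=\prod_{j=1}^n[a_j,b_j]$, the cone $\Sigma_k(Q)$ consists of the polynomials
\[
q_0+\sum_{j=1}^n q_j\,(z_j-a_j)(b_j-z_j),
\]
where the $q_j$ are sums of squares and each summand has degree at most $k$. A variable whose interval is a point is replaced by its value. For a set $B$ of nodes of a graph, $B[r]$ is the set of nodes at distance at most $r$ from $B$, and $i[r]=\{i\}[r]$. Unless a dependence is stated, $C$ is an absolute constant that may change between occurrences.

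\subsection{Robust Domains of Attraction}\label{sub:rda}
We consider the system
\begin{equation}\label{eq:sys}
\dot x_i(t)=f_i(x(t),d(t)),\qquad i\in V,
\end{equation}
where $x_i(t)\in\mathbb{R}$ and each perturbation $d_i(\cdot):[0,\infty)\to[-1,1]$ is an arbitrary measurable function. The following is assumed throughout.

\begin{assumption}\label{as:data}
\begin{enumerate}
\item[(1)] $V$ is the finite or countable node set of an undirected graph of maximum degree at most $\Delta$, where $\Delta\ge2$. We put $N=|V|$.
\item[(2)] There are $p,L\ge2$ such that each $f_i$ is a polynomial of degree at most $p$ in $(x_j,d_j)_{j\in i[1]}$, the absolute values of its coefficients sum to at most $L/p$, and $f_i(0,d)=0$.
\item[(3)] The constraint set is $\X=\{x\mid H(x)<1\}$, with $H$ and the norm $\|\cdot\|$ of one of two types.
\begin{enumerate}
\item[(N)] $H(x)=\sup_i\max\{x_i^2,h_i(x)\}$ and $\|x\|=\sup_i|x_i|$. Here $h_i$ is a polynomial in $(x_j)_{j\in i[1]}$ with $h_i(0)=0$, which obeys the same degree and coefficient bounds as $f_i$.
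\item[(E)] $V$ is finite and $H(x)=\|x\|^2=\sum_i x_i^2$.
\end{enumerate}
\end{enumerate}
\end{assumption}

A subsystem with a bounded number of states is represented by a clique. On the cube $[-1,1]^V$, the functions $f_i$ and $h_i$ are bounded by $L$, and are $L$-Lipschitz in $x$ for the maximum norm over $i[1]$. Picard iteration in the supremum norm gives a unique trajectory for each bounded initial state and each perturbation, also when $V$ is infinite. It can be continued as long as it is bounded.

\begin{definition}
The \emph{maximal robust domain of attraction} $\R$ is the set of $x_0$ such that every trajectory from $x_0$ stays in $\X$ for all $t\ge0$ and satisfies $\|x(t)\|\to0$.
\end{definition}

\subsection{Robust Domains of Uniform Attraction}\label{sub:uni}
Following \cite{GZ,XWZ}, let $\R_0\subseteq\R$ be the set of $x_0$ for which there are $\varrho>0$ and a function $\beta(t)\to0$ such that all trajectories from $x_0$ satisfy
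\begin{equation}\label{eq:unif}
H(x(t))\le1-\varrho,\qquad \|x(t)\|\le\beta(t),\qquad t\ge0.
\end{equation}
This is the set approximated in \cite{XWZ}. As there, we start from a small known domain. Subsection \ref{sub:seed} shows how to compute one in case (N).

\begin{assumption}\label{as:seed}
A number $\alpha\in(0,1)$ is given such that \eqref{eq:unif} holds, with common $\varrho$ and $\beta$, for all trajectories with $\|x(0)\|\le\alpha$.
\end{assumption}

\begin{definition}
For $T\ge1$ and $0<\epsilon<1$, let $\R_{T,\epsilon}$ be the set of $x_0$ such that all trajectories from $x_0$ satisfy
\[
H(x(t))\le1-\epsilon\quad(0\le t\le T),\qquad \|x(T)\|^2\le\alpha^2-\epsilon .
\]
\end{definition}

Under Assumption \ref{as:seed} we have $\R_{T,\epsilon}\subseteq\R_0$. Conversely, each point of $\R_0$ lies in $\R_{T,\epsilon}$ for all large $T$ and all small $\epsilon$. So these sets exhaust $\R_0$, and $T,\epsilon$ measure accuracy in a way that can be compared between networks of different sizes.

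\section{Computation of Robust Domains of Attraction}\label{sec:comp}
Subsection \ref{sub:ref} replaces the network by perturbed systems on windows. Subsection \ref{sub:syn} states the programs and proves that they give inner approximations. Subsection \ref{sub:ana} proves convergence at a size linear in $N$, and Subsection \ref{sub:seed} gives the converse theorems.

\subsection{System Reformulation}\label{sub:ref}
For $\rho\in[0,1]$ put $f_i^\rho(y,d)=f_i(\rho y,d)/\rho$. This is a polynomial in $(\rho,y,d)$, because $f_i(0,d)=0$. On the cube it is bounded by $L$, and it is $L$-Lipschitz in $y$ and in $\rho$ separately. Let $\pi$ denote coordinatewise projection onto $[-1,1]$.

Fix a finite set $B\subseteq V$, called the \emph{block}, and an integer $r\ge0$. The \emph{window} is $W=B[r]$, and the \emph{window system} is
\begin{equation}\label{eq:win}
\dot y_j=f_j^\rho(\pi y,v,d),\qquad j\in W.
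\end{equation}
Here the states of the nodes in $B[r+1]\setminus W$ have been replaced by measurable inputs $v_j(t)\in[-1,1]$, and $d=(d_j)_{j\in B[r+1]}$. The projection makes \eqref{eq:win} globally Lipschitz, and plays the role of the Kirszbraun extension in \cite{XWZ}. If a trajectory of \eqref{eq:sys} satisfies $|x_j(t)|\le\rho$ for $j\in B[r+1]$, with $\rho>0$, then $x_W/\rho$ solves \eqref{eq:win} with $v_j=x_j/\rho$.

\begin{lemma}\label{le:cone}
Let $y,y'$ solve \eqref{eq:win} with the same initial state, the same $\rho$ and the same $d$, and with inputs $v,v'$. Put $y_j=v_j$ and $y'_j=v'_j$ on $B[r+1]\setminus W$, and let $e_l(t)=\max_{j\in B[l]}|\pi y_j(t)-\pi y'_j(t)|$. Then
\[
e_0(t)\le\frac{(Lt)^{r+1}}{(r+1)!}\,\sup_{t'\le t}e_{r+1}(t')\le\frac{2(Lt)^{r+1}}{(r+1)!}.
\]
\end{lemma}
\begin{proof}
For $l\le r$, the equation of a node in $B[l]$ involves only nodes in $B[l+1]$. Hence $e_l(t)\le L\int_0^te_{l+1}$. Iterate this $r+1$ times.
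\end{proof}

In case (E) the errors made in different windows add up. They must therefore be proportional to the energy near each window. Given $T$, we measure that energy by
\begin{equation}\label{eq:a}
a_j(x)=e^{L\Delta T}\max_{l\in V}\Delta^{-\dist(j,l)}|x_l|.
\end{equation}

\begin{lemma}\label{le:scale}
In case (E), $a_l\le\Delta^{\dist(j,l)}a_j$ and $\sum_ja_j(x)^2\le2e^{2L\Delta T}\|x\|^2$. A trajectory that stays in $[-1,1]^V$ up to time $s\le T$ satisfies $|x_j(t)|\le a_j(x(0))$ for $t\le s$.
\end{lemma}
\begin{proof}
The first claim is the triangle inequality. The second follows by bounding the maximum by a sum, since $\sum_j\Delta^{-2\dist(j,l)}\le\sum_{q\ge0}\Delta^{-q}\le2$. For the third, let $\psi(t)=\max_l\Delta^{-\dist(j,l)}|x_l(t)|$. Since $|f_l(x,d)|\le L\max_{l'\in l[1]}|x_{l'}|$, we have $\psi(t)\le\psi(0)+L\Delta\int_0^t\psi$. Apply Gronwall's inequality.
\end{proof}

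\subsection{Synthesizing Robust Domains of Attraction}\label{sub:syn}
Fix $T\ge1$, a block $B$ and a radius $r$. Let $g$ be a polynomial of degree at most $p$ in $y_B$, called the \emph{output}. Let $\Gamma\ge1$ bound both $|g|$ and its Lipschitz constant for the maximum norm on $[-1,1]^B$. Put
\[
z=(s,\rho,y_W),\qquad Z=[0,T]\times[0,1]\times[-1,1]^W,\qquad \Lambda=\Gamma Le^{LT}.
\]
The \emph{window program of order $k$} is
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\text{minimize }\int_Zu\,d\mu\ \text{ over }u\in\mathbb{R}_k[z],\ \text{ subject to}\\
&\quad\text{(a)}\quad u(0,\rho,y)-g(y)\in\Sigma_k,\\
&\quad\text{(b)}\quad \frac{\partial u}{\partial s}-\sum_{j\in W}\frac{\partial u}{\partial y_j}\,f_j^\rho(y,v,d)\in\Sigma_k,\\
&\quad\text{(c)}\quad \Lambda\pm\frac{\partial u}{\partial z_l}\in\Sigma_k\quad\text{for every coordinate }z_l .
\end{aligned}
\end{equation}
Each cone $\Sigma_k$ refers to the box over which the variables of that constraint range. This is a semi-definite program in $n\le2|B[r+1]|+2$ indeterminates. Its size, meaning the number of entries in its data, is at most $(k+1)^{Cn}$. Constraint (c) serves to turn optimality in the mean into a uniform error bound.

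\begin{lemma}\label{le:sound}
Let $u$ be feasible, $0<\rho\le1$ and $s\le T$. If a trajectory of \eqref{eq:sys} satisfies $|x_j(t)|\le\rho$ for $j\in B[r+1]$ and $t\le s$, then
\[
g(x(s)/\rho)\le u(s,\rho,x(0)/\rho).
\]
\end{lemma}
\begin{proof}
By (b), the function $t\mapsto u(s-t,\rho,x(t)/\rho)$ does not increase. At $t=s$, use (a).
\end{proof}

\emph{Case (N).} For each node $i$ take $B=i[1]$ and $\Gamma=L$. Let $u_i$ and $\hat u_i$ be feasible for the outputs $y_i^2$ and $h_i(y)$, respectively. Define
\begin{equation}\label{eq:ON}
\Omega=\Big\{x\in[-1,1]^V\ \Big|\ \sup_{i,\;s\in[0,T]}\max\{u_i,\hat u_i\}(s,1,x)<1,\quad \sup_iu_i(T,1,x)\le\alpha^2\Big\}.
\end{equation}
For a box $K\subseteq[-1,1]^V$ and $\epsilon>0$, the inclusion $K\subseteq\Omega$ is enforced by the further convex constraints
\begin{equation}\label{eq:box}
1-\tfrac\epsilon4-u_i(s,1,y),\quad 1-\tfrac\epsilon4-\hat u_i(s,1,y),\quad \alpha^2-u_i(T,1,y)\ \in\ \Sigma_k .
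\end{equation}
Here $s$ ranges over $[0,T]$, and $y$ ranges over the projection of $K$ to the window.

\emph{Case (E).} Take a random partition $\mathcal P$ of $V$ into connected blocks of at most $M$ nodes. Let $\omega_B$ be the probability that $B\in\mathcal P$, so that $\sum_{B\ni j}\omega_B=1$ for each $j$. For each block with $\omega_B>0$, let $u_B$ be feasible for the output $\sum_{j\in B}y_j^2$, with $\Gamma=2M$. Put
\[
\rho_B(x)=\min\Big\{1,\max_{j\in B[r+1]}a_j(x)\Big\},\qquad
\Phi(s,x)=\sum_B\omega_B\,\rho_B(x)^2\,u_B\Big(s,\rho_B(x),\frac{x}{\rho_B(x)}\Big),
\]
where terms with $\rho_B(x)=0$ are omitted. Define
\begin{equation}\label{eq:OE}
\Omega=\Big\{x\in[-1,1]^V\ \Big|\ \max_{s\in[0,T]}\Phi(s,x)<1,\quad \Phi(T,x)\le\alpha^2\Big\}.
\end{equation}

In both cases the window programs are independent of each other and can be solved in parallel.

\begin{theorem}\label{th:sound}
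Under Assumption \ref{as:seed}, every choice of feasible solutions gives $\Omega\subseteq\R_0$, in both cases.
\end{theorem}
\begin{proof}
Let $x_0\in\Omega$, and let $\bar H<1$ be the first supremum in \eqref{eq:ON} or the maximum in \eqref{eq:OE}, evaluated at $x_0$. Fix a perturbation. Let $\tau\le T$ be the largest time up to which the trajectory stays in $[-1,1]^V$.

In case (N), Lemma \ref{le:sound} with $\rho=1$ gives $x_i(s)^2\le u_i(s,1,x_0)$ and $h_i(x(s))\le\hat u_i(s,1,x_0)$ for $s\le\tau$.

In case (E), Lemma \ref{le:scale} gives $|x_j(t)|\le\rho_B(x_0)$ for $j\in B[r+1]$ and $t\le\tau$. Apply Lemma \ref{le:sound} to each block with $\rho_B(x_0)>0$; on the other blocks the trajectory vanishes. Summing with weights $\omega_B\rho_B^2$ gives $\|x(s)\|^2\le\Phi(s,x_0)$ for $s\le\tau$.

In both cases $H(x(s))\le\bar H$ on $[0,\tau]$. In particular $\sup_ix_i(\tau)^2<1$, which forces $\tau=T$. The same bounds at $s=T$ give $\|x(T)\|\le\alpha$. Since $\bar H$ does not depend on the perturbation, Assumption \ref{as:seed} completes the proof.
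\end{proof}

\subsection{Analysis of \eqref{eq:sdp}}\label{sub:ana}
We first need a Positivstellensatz on boxes whose degree bound is polynomial in the number of variables as well. The general bound of \cite{BM} has the dimension in its exponent. The proof below combines the classical series for the square root with Chebyshev identities; see \cite{GKV,ZG} for related uses of these devices.

\begin{lemma}\label{le:sos}
Let $P$ be a polynomial of degree at most $\kappa\ge1$ in $n$ variables, with $0<\theta\le P\le1$ on a box $Q$. Then $P\in\Sigma_k(Q)$ for $k\ge(2n\kappa/\theta)^C$.
\end{lemma}
\begin{proof}
After an affine change of variables, $Q=[-1,1]^n$. On $[0,1]$ we have $\sqrt t=1-\sum_{j\ge1}c_j(1-t)^j$, with $c_j>0$ and $\sum_jc_j=1$. Let $S$ be the truncation of this series at degree $J\ge1$. Then $|t-S(t)^2|\le2e^{-\theta J/2}$ on $[\theta/2,1]$. Hence the polynomial
\[
E=P-\theta/2-S(P-\theta/2)^2
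\]
has degree at most $2J\kappa$ and satisfies $|E|\le2e^{-\theta J/2}$ on $Q$.

Expand $E=\sum_\nu e_\nu\mathsf T_\nu$ in products $\mathsf T_\nu=\prod_j\mathsf T_{\nu_j}(z_j)$ of Chebyshev polynomials. Orthogonality gives $|e_\nu|\le2^n\max_Q|E|$. So
\[
\sum_\nu|e_\nu|\le2(4J\kappa+2)^ne^{-\theta J/2}\le\theta/2
\]
for $J=\lceil(2n\kappa/\theta)^C\rceil$ with $C$ large enough. Now
\[
P=S(P-\theta/2)^2+\Big(\frac\theta2-\sum_\nu|e_\nu|\Big)+\sum_\nu|e_\nu|\,\big(1+\operatorname{sign}(e_\nu)\mathsf T_\nu\big).
\]
With $\mathsf U_j$ the Chebyshev polynomials of the second kind and $\mathsf U_{-1}=0$,
\[
2(1\pm\mathsf T_\nu)=(1\pm\mathsf T_\nu)^2+\sum_{j}(1-z_j^2)\,\mathsf U_{\nu_j-1}(z_j)^2\prod_{l<j}\mathsf T_{\nu_l}(z_l)^2 .
\]
Therefore $P\in\Sigma_{4J\kappa}(Q)$.
\end{proof}

Write constraint (b) in terms of $b(z,v,d)=(1,0,-f_W^\rho(y,v,d))$, so that its left side is $\nabla u\cdot b$. The components of $b$ and their partial derivatives in $z$ are bounded by $L$. We call a Lipschitz function $w$ on $Z$ a \emph{supersolution} if $w(0,\cdot)\ge g$ and if, at almost every $z$, we have $|\partial w/\partial z_l|\le\Lambda$ for all $l$ and $\nabla w\cdot b\ge0$ for all $(v,d)$. Feasible polynomials are supersolutions. So is the minimum of two supersolutions, because its gradient agrees almost everywhere with one of the two gradients. Put $\Theta=npT\Lambda$.

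\begin{lemma}\label{le:approx}
Let $w\le\Gamma$ be a supersolution and $0<\zeta<1$. For $k\ge(\Theta/\zeta)^C$, program \eqref{eq:sdp} has a feasible solution $u\le w+\zeta$ on $Z$.
\end{lemma}
\begin{proof}
The initial inequality and the bound on $\partial w/\partial s$ give $w\ge-2\Lambda T$. Put $\gamma=\zeta/(5\Lambda T)$.

\emph{Averaging.} The sides of $Z$ have lengths in $[1,2T]$. Let $z_0$ be its center and let $0<\lambda<1$. Define $\phi(z)$ as the mean of $w$ over the cube of side $\lambda$ centered at $z_0+(1-\lambda)(z-z_0)$. This cube lies in $Z$, and its points are within $\ell^1$-distance $2nT\lambda$ of $z$. The gradient of $\phi$ is $1-\lambda$ times the mean of $\nabla w$ over the same cube. Hence
\[
|\phi-w|\le2nT\Lambda\lambda,\qquad |\partial\phi/\partial z_l|\le\Lambda,\qquad \nabla\phi\cdot b\ge-2n^2TL\Lambda\lambda .
\]
Moreover, each $\partial\phi/\partial z_l$ is $(2\Lambda/\lambda)$-Lipschitz for the $\ell^1$ norm.

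\emph{Polynomial approximation.} Let $P$ be the tensor-product Bernstein polynomial of $\phi$ on $Z$, of degree $J$ in each variable. For a function $\varphi$ on $[0,1]$, the Bernstein polynomial at $t$ equals $\mathbb E\,\varphi(X_J/J)$ and its derivative equals $\mathbb E\,\varphi'((X_{J-1}+\xi)/J)$. Here $X_J$ is binomial with parameters $(J,t)$, and $\xi$ is uniform on $[0,1]$ and independent of $X_{J-1}$. Both arguments have mean square distance at most $1/J$ from $t$. Applying this in each coordinate gives $|\partial P/\partial z_l|\le\Lambda$ and
\[
|P-\phi|,\ \Big|\frac{\partial P}{\partial z_l}-\frac{\partial\phi}{\partial z_l}\Big|\le\frac{4nT\Lambda}{\lambda\sqrt J}.
\]
Choose first $1/\lambda$ and then $J$, both at most $(\Theta/\zeta)^C$, so that $|P-w|\le\gamma/4$ and $\nabla P\cdot b\ge-\gamma/4$.

\emph{Strict feasibility.} Put $u=(1-\gamma)P+\gamma s/2+2\gamma\Gamma$. Then
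\[
u(0,\cdot)-g\ge\tfrac34\gamma,\qquad \nabla u\cdot b\ge\tfrac14\gamma,\qquad |\partial u/\partial z_l|\le\Lambda-\tfrac12\gamma,
\]
and $u\le w+5\gamma\Lambda T=w+\zeta$. The polynomials in (a), (b) and (c) have degree at most $nJ+2p$, and their values on the corresponding boxes lie in $[\gamma/4,\Theta^C]$. After normalization, Lemma \ref{le:sos} applies to each of them.
\end{proof}

We call a feasible $u$ \emph{$\eta$-tight} if it satisfies the following converse of Lemma \ref{le:sound}. Let $0<\rho\le1$ and $s\le T$. Suppose that all trajectories from $x_0$ exist on $[0,s]$ and satisfy $|x_j(t)|\le\rho$ there for $j\in B[r+1]$. Then
\begin{equation}\label{eq:tight}
u(s,\rho,x_0/\rho)\le\sup_{d(\cdot)}g(x(s)/\rho)+\eta .
\end{equation}
The supremum is over trajectories of the whole network from $x_0$.

\begin{proposition}\label{pr:tight}
Suppose that $4\Gamma(LT)^{r+1}/(r+1)!\le\eta<1$.
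\begin{enumerate}
\item For $k\ge(\Theta/\eta)^C$, program \eqref{eq:sdp} has an $\eta$-tight feasible solution.
\item For $k\ge(\Theta/\eta)^{Cn}$, it has optimal solutions, and all of them are $\eta$-tight.
\end{enumerate}
\end{proposition}
\begin{proof}
Define $U(s,\rho,y)=\sup_{v(\cdot),d(\cdot)}g(\pi y(s))$, where $y(\cdot)$ solves \eqref{eq:win} with initial state $y$. Then $U\le\Gamma$, and $U(0,\cdot)=g$ on $Z$. By Gronwall's inequality, $U$ is $\Gamma e^{LT}$-Lipschitz in $y$ and in $\rho$. It is also $\Gamma L$-Lipschitz in $s$. Keeping $(v,d)$ constant for a short time $\tau$ gives
\[
U(s+\tau,\rho,y)\ge U(s,\rho,y(\tau)).
\]
Hence $\nabla U\cdot b\ge0$ at every interior point of $Z$ where $U$ is differentiable. So $U$ is a supersolution.

Let $x_0$, $\rho$ and $s$ be as in the definition of tightness. Given inputs $(v,d)$ for the window system, extend $d$ by zero to all nodes. The resulting network trajectory, divided by $\rho$, solves \eqref{eq:win} with the same $d$. By Lemma \ref{le:cone}, the two outputs at time $s$ differ by at most $\eta/2$. Thus $U$ satisfies \eqref{eq:tight} with $\eta/2$ in place of $\eta$. It therefore suffices to show $u\le U+\eta/2$ on $Z$. Statement 1 now follows from Lemma \ref{le:approx} with $w=U$.

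For statement 2, the cones $\Sigma_k$ are closed because their boxes have interior points. By (a) and (c), the sublevel sets of the objective are bounded. So the minimum is attained. Let $u$ be optimal, and put
\[
w=\min\{u,U\},\qquad \zeta=\frac\eta8\Big(\frac{\eta}{16n\Lambda T}\Big)^{n}.
\]
For $k\ge(\Theta/\eta)^{Cn}$, Lemma \ref{le:approx} gives a feasible polynomial that is at most $w+\zeta$. By optimality, the mean of $u-w=\max\{u-U,0\}$ over $Z$ is at most $\zeta$.

Suppose that $u-U>\eta/2$ at some point. The partial derivatives of $u-U$ are bounded by $2\Lambda$. So $u-U>\eta/4$ on a cube of side $\eta/(8n\Lambda)$ that lies in $Z$ and has this point as a vertex. That cube occupies a fraction at least $(\eta/(16n\Lambda T))^n$ of $Z$. The mean is then at least $2\zeta$, a contradiction.
\end{proof}

We can now state the main result for node-wise constraints.

\begin{theorem}\label{th:node}
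Consider case (N) under Assumption \ref{as:seed}. Given $T\ge1$ and $0<\epsilon<1$, put
\[
r=\lceil8LT+\ln(8L/\epsilon)\rceil,\qquad m=\sup_i|i[r+2]|\le\Delta^{r+3}.
\]
There is a constant $C_1$, depending only on $\Delta$ and $p$, with the following properties.
\begin{enumerate}
\item For $k\ge e^{C_1r}$ there are feasible solutions with
\begin{equation}\label{eq:sand}
\R_{T,\epsilon}\subseteq\Omega\subseteq\R_0 .
\end{equation}
They also satisfy \eqref{eq:box} for every box $K\subseteq\R_{T,\epsilon}$.
\item For $k\ge e^{C_1rm}$, every choice of optimal solutions gives \eqref{eq:sand}.
\end{enumerate}
At the least such orders, the programs have total size $Ne^{O(rm)}$ and $Ne^{O(rm^2)}$, respectively. The implied constants depend only on $\Delta$ and $p$.
\end{theorem}
\begin{proof}
Take $\eta=\epsilon/2$. Since $r+1\ge e^2LT$, we have $(LT)^{r+1}/(r+1)!\le e^{-r-1}\le\epsilon/(8L)$. So Proposition \ref{pr:tight} applies with $\Gamma=L$. Here $n\le2m+2$ and $\ln(\Theta/\eta)=O(r)$. Under either hypothesis on $k$ we therefore obtain $\eta$-tight solutions $u_i$ and $\hat u_i$.

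Let $x\in\R_{T,\epsilon}$. Its trajectories stay in the cube up to time $T$. So \eqref{eq:tight} with $\rho=1$ gives
\[
u_i(s,1,x),\ \hat u_i(s,1,x)\le1-\epsilon/2,\qquad u_i(T,1,x)\le\alpha^2-\epsilon/2 .
\]
Thus $x\in\Omega$. The other inclusion is Theorem \ref{th:sound}.

In statement 1, choose the solutions at the least order allowed by Proposition \ref{pr:tight}, which is $e^{O(r)}$. On a box $K\subseteq\R_{T,\epsilon}$, the polynomials in \eqref{eq:box} are at least $\epsilon/4$. They are at most $1+2\Lambda T$, by (a) and (c). Lemma \ref{le:sos} then gives \eqref{eq:box} at an order that is again $e^{O(r)}$. Finally, there are $2N$ programs, each of size at most $(k+1)^{Cn}$.
\end{proof}

On a chain or a ring, $m=O(r)$. The size in statement 1 is then $N\exp O\big((T+\ln(1/\epsilon))^2\big)$ for fixed $p$ and $L$.

Case (E) is more delicate. Each window chooses its own worst perturbation, and the sum $\Phi$ is accurate only if most of these choices can be realized at the same time. This depends on the graph.

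\begin{definition}\label{de:hyp}
A class of finite graphs is \emph{fractionally hyperfinite} if for each $\vartheta>0$ there is $M(\vartheta)$ with the following property. Every graph in the class has a random partition into connected blocks of at most $M(\vartheta)$ nodes, such that each edge joins two different blocks with probability at most $\vartheta$.
\end{definition}

For finite subgraphs of a grid $\mathbb{Z}^\nu$, use a randomly shifted tiling by cubes and split the blocks into components. Forests and planar graphs of bounded degree also qualify. Indeed, graphs excluding a fixed minor have random partitions that cut each edge with probability at most $\vartheta$ and in which two nodes of a block are at distance $O(1/\vartheta)$ \cite{KPR}.

\begin{theorem}\label{th:ball}
Consider case (E) under Assumption \ref{as:seed}, on a graph from a fractionally hyperfinite class. Given $T\ge1$ and $0<\epsilon<1$, there are $\vartheta$, $r$ and $k$, depending only on $\Delta,p,L,T,\epsilon$ and the function $M(\cdot)$, with the following property. For any random partition as in Definition \ref{de:hyp}, every choice of optimal solutions $u_B$ gives \eqref{eq:sand}. The total size of the programs is at most $C_2N$, where $C_2$ depends on the same quantities.
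\end{theorem}
\begin{proof}
Put $\delta=\epsilon e^{-2L\Delta T}/12$. Make the following choices in order.
\begin{itemize}
\item Choose $\ell$ with $\tau:=(\Delta LT)^{\ell+1}/(\ell+1)!\le\delta/4$.
\item Put $\vartheta=\delta\Delta^{-\ell-2}$ and $M=M(\vartheta)$.
\item Choose $r$ such that $\eta:=8M(LT)^{r+1}/(r+1)!$ satisfies $2\eta\Delta^{2r+2}\le\delta$.
\item Choose $k$ by Proposition \ref{pr:tight}, so that all optimal $u_B$ are $\eta$-tight.
\end{itemize}
The last choice is independent of $N$, because $|B[r+1]|\le M\Delta^{r+2}$. A connected block is traced by a walk of at most $2M$ steps. So there are at most $N(\Delta+1)^{2M}$ blocks, and the size bound follows.

Fix $x\in\R_{T,\epsilon}$ and $s\le T$, and write $a_j=a_j(x)$ and $\rho_B=\rho_B(x)$. All trajectories below start at $x$. They stay in the cube up to time $T$, so Lemma \ref{le:scale} applies to them. By tightness, each block has a perturbation $d^B$, with trajectory $x^B$, such that
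\[
\rho_B^2\,u_B(s,\rho_B,x/\rho_B)\le\sum_{j\in B}x_j^B(s)^2+2\eta\rho_B^2 .
\]
If $\rho_B=0$, the left side is read as zero and $d^B$ is arbitrary.

Given the partition $\mathcal P$, define a single perturbation by using $d^B_j$ at each node $j\in B\in\mathcal P$. Let $x^{\mathcal P}$ be its trajectory. Call $j\in B\in\mathcal P$ \emph{padded} if $j[\ell+1]\subseteq B$. In that case the two perturbations agree on $j[\ell+1]$, and both trajectories are bounded there by $\Delta^{\ell+1}a_j$. Lemma \ref{le:cone}, with block $\{j\}$ and radius $\ell$, gives $|x_j^B(s)-x_j^{\mathcal P}(s)|\le2\tau a_j$. Hence
\[
x_j^B(s)^2\le x_j^{\mathcal P}(s)^2+4\tau a_j^2 .
\]
If $j$ is not padded, we use $x_j^B(s)^2\le a_j^2$ instead. This event requires that some edge of a spanning tree of $j[\ell+1]$ is cut. Its probability is therefore at most $\Delta^{\ell+2}\vartheta=\delta$.

Finally, $\rho_B^2\le\Delta^{2r+2}\sum_{j\in B}a_j^2$. Summing over $B\in\mathcal P$ and taking expectations gives
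\[
\Phi(s,x)\le\mathbb E\,\|x^{\mathcal P}(s)\|^2+\big(4\tau+\delta+2\eta\Delta^{2r+2}\big)\sum_ja_j^2
\le\sup_{d(\cdot)}\|x(s)\|^2+\frac\epsilon2\|x\|^2 .
\]
Since $x\in\R_{T,\epsilon}$, this shows $x\in\Omega$. The other inclusion is Theorem \ref{th:sound}.
\end{proof}

Convergence in measure, the notion used in \cite{XWZ}, follows for each network.

\begin{corollary}
Let $V$ be finite, $T_l\to\infty$ and $\epsilon_l\to0$. Let $\Omega_l$ be obtained from optimal solutions as in Theorem \ref{th:node} or Theorem \ref{th:ball}, with parameters $T_l,\epsilon_l$. Then $\Omega_l\subseteq\R_0$ and $\mu(\R_0\setminus\Omega_l)\to0$.
\end{corollary}
\begin{proof}
The bounded set $\R_0$ is the union of the semi-algebraic sets $\Omega_l$, and each of its points lies in $\Omega_l$ for all large $l$. Apply dominated convergence.
\end{proof}

\subsection{Converse Theorems}\label{sub:seed}
In this subsection we consider case (N). We say that the origin is \emph{uniformly locally exponentially stable} with constants $A\ge1$ and $\sigma,\bar r>0$ if
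\begin{equation}\label{eq:ules}
\|x(t)\|\le Ae^{-\sigma t}\|x(0)\|\quad\text{for all }t\ge0,\text{ all perturbations and all }\|x(0)\|\le\bar r .
\end{equation}
The scale variable $\rho$ lets the window programs certify this property. Given $0<c<1$ and $0<\rho_0\le1/(2L)$, add to the program for $u_i$ the constraints
\begin{equation}\label{eq:seed}
\tfrac12-u_i(s,\rho,y)\in\Sigma_k,\qquad \tfrac14c^2-u_i(T,\rho,y)\in\Sigma_k,
\end{equation}
where $s\in[0,T]$, $\rho\in[0,\rho_0]$ and $y\in[-c,c]^W$.

\begin{theorem}\label{th:seed}
If the programs with \eqref{eq:seed} are feasible for all $i$, then \eqref{eq:ules} holds with $A=2/c$, $\sigma=(\ln2)/T$ and $\bar r=c\rho_0$. Moreover, Assumption \ref{as:seed} holds with $\alpha=c\rho_0$.

Conversely, if \eqref{eq:ules} holds, then these programs are feasible for some $c,\rho_0,T,r,k$ depending only on $\Delta,p,L,A,\sigma,\bar r$.
\end{theorem}
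\begin{proof}
Let $0<\|x_0\|\le c\rho_0$ and put $\rho=\|x_0\|/c$. As long as $\|x(t)\|\le\rho$ and $t\le T$, Lemma \ref{le:sound} gives $\|x(t)\|^2\le\rho^2/2$. By continuity this holds on all of $[0,T]$. The same lemma then gives $\|x(T)\|\le c\rho/2=\|x_0\|/2$. Iterating yields \eqref{eq:ules}, and also $\|x(t)\|\le\rho_0$ for all $t$. Since $h_i(0)=0$, we get $H(x(t))\le L\rho_0\le1/2$. This proves the first part.

For the converse, put $c=1/(2A)$, $\rho_0=\min\{\bar r,1/(2L)\}$ and $\eta=c^2/16$. Choose $T\ge1$ with $Ae^{-\sigma T}\le1/4$. Take $r$ and $\eta$-tight solutions $u_i$ from Proposition \ref{pr:tight}. Let $0<\rho\le\rho_0$ and $y\in[-c,c]^W$, and extend $y$ by zero. All trajectories from $\rho y$ satisfy $\|x(t)\|\le\rho/2$ and $\|x(T)\|\le c\rho/4$. So \eqref{eq:tight} gives
\[
u_i(s,\rho,y)\le\tfrac14+\eta,\qquad u_i(T,\rho,y)\le\tfrac18c^2 .
\]
These bounds extend to $\rho=0$ by continuity. The polynomials in \eqref{eq:seed} thus take values in $[c^2/8,\,1+2\Lambda T]$, and Lemma \ref{le:sos} applies.
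\end{proof}

For symmetric infinite networks, such as translation-invariant lattices, a uniform horizon and margin are automatic. The proof pastes trajectories together, in a way familiar from the theory of cellular automata \cite{GR}.

\begin{theorem}\label{th:sym}
Let the graph be infinite and connected, and let \eqref{eq:ules} hold. Suppose that a group of graph automorphisms with finitely many orbits preserves the families $(f_i)$, $(h_i)$ and a box $K\subseteq[-1,1]^V$. Then the following are equivalent.
\begin{enumerate}
\item $K\subseteq\R$.
\item For one node $i$ of each orbit, the program with \eqref{eq:seed} is feasible for some common $(c,\rho_0,T,r,k)$, and the programs with \eqref{eq:box} and $\alpha=c\rho_0$ are feasible for some common $(T',\epsilon,r',k')$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume statement 2. The group carries the certificates to all nodes, and Theorems \ref{th:seed} and \ref{th:sound} give statement 1.

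Assume statement 1. Theorem \ref{th:seed} provides the first certificate and $\alpha$. By Theorem \ref{th:node}, it remains to show that $K\subseteq\R_{T',\epsilon}$ for some $T'$ and $\epsilon$.

We use the following construction. Let $x^q$, $q\ge1$, be trajectories from $K$, let $i_q$ be nodes, and let $t_q$ be times. Choose $r_q$ with $2(Lt_q)^{r_q+1}/(r_q+1)!\le1/q$. Every orbit is infinite, because the graph is infinite, connected and locally finite, and there are finitely many orbits. So the finite sets $i_q[r_q+2]$ have pairwise disjoint images under the group. Copy the initial values and perturbations of $x^q$ from these sets to their images. At the other nodes, choose any values allowed by $K$ and any perturbations. This defines one trajectory $x$ from $K$. All trajectories from $K$ stay in the cube. By Lemma \ref{le:cone}, $x$ on the image of $i_q[1]$ is therefore within $1/q$ of $x^q$ on $i_q[1]$, up to time $t_q$.

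Suppose that for every integer $q\ge1$ some trajectory $x^q$ from $K$ has $\|x^q(q)\|>\alpha/2$. The construction gives a trajectory with $\|x(q)\|\ge\alpha/2-1/q$ for all $q$, which contradicts $K\subseteq\R$. So there is $T'\ge1$ with $\|x(T')\|\le\alpha/2$ for all trajectories from $K$.

Suppose next that the supremum of $H(x(t))$ over these trajectories and over $t\le T'$ equals $1$. Choose $x^q$, $i_q$ and $t_q\to t^*$ approaching this supremum. The construction gives a trajectory with $H(x(t_q))\to1$. The function $t\mapsto H(x(t))$ is Lipschitz, so $H(x(t^*))=1$. This again contradicts $K\subseteq\R$. Hence $K\subseteq\R_{T',\epsilon}$ for some $\epsilon>0$.
\end{proof}

\begin{remark}
Trajectories on a ring or a torus are periodic trajectories on the corresponding lattice. So one finite certificate from Theorem \ref{th:sym} applies to rings or tori of all sizes.
\end{remark}

\section{Examples and Discussions}\label{sec:ex}
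We first apply the results to an $N$-dimensional version of the largest example in \cite{XWZ}. We then show that the restrictions in Theorems \ref{th:node} and \ref{th:ball} belong to the problem itself.

\begin{example}
Let $N\ge35$ and $0<c_i\le0.8$, and consider
\[
\dot x_i=-x_i+c_ix_{i+1}\quad(i<N),\qquad
\dot x_N=-x_N+10x_1^2+\tfrac12d_Nx_2^2-x_3^2-x_4^2+x_5^2 .
\]
The network is strongly connected, and its graph is planar with $\Delta=6$. We allow either case (E) or case (N) with $h_i=0$. In both norms the upper right derivative along trajectories satisfies
\begin{equation}\label{eq:ex}
\frac{d^+}{dt}\|x\|\le-0.2\|x\|+13.5\max_{j\le5}x_j^2 .
\end{equation}
So Assumption \ref{as:seed} holds with $\alpha=0.01$.

Suppose that a trajectory stays in $\X$. Downward induction on $j$ gives $|x_j(t)|\le e^{-t/5}+0.8^{N-j}$. For $t\ge35$ and $j\le5$ this is at most $0.0022$. Then \eqref{eq:ex} gives $\|x(70)\|\le0.002$. Consequently, for $\epsilon\le9\cdot10^{-5}$, the set $\R_{70,\epsilon}$ contains every state whose trajectories keep $H\le1-\epsilon$ for all time.

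The horizon is therefore no restriction in this family. Programs of size $O(N)$ recover the entire maximal domain up to the constraint margin $\epsilon$, with a constant that depends only on $\epsilon$.
\end{example}

The next result shows that Theorem \ref{th:ball} has no efficient analogue on all bounded-degree graphs, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{pr:np}
In case (E) with $\Delta=3$, there are fixed $p,L,\alpha,T,\epsilon$ for which it is NP-hard to distinguish $x_0\in\R_{T,\epsilon}$ from $x_0\notin\R$. This holds for networks that are linear in $x$ and satisfy Assumption \ref{as:seed}.
\end{proposition}
\begin{proof}
By \cite{BK}, there are constants $3/4\le c_0<c_1$ for which it is NP-hard to distinguish cubic graphs on $q$ vertices with maximum cut at most $c_0q$ from those with maximum cut at least $c_1q$. Given a cubic graph, create one node for each vertex $v$ and one for each edge $e=vw$, with
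\[
\dot x_v=-x_v,\qquad \dot x_e=-x_e+2(d_vx_v-d_wx_w).
\]
The incidence matrix has norm at most $\sqrt6$, so $\|x(t)\|\le(1+5t)e^{-t}\|x(0)\|$. Thus Assumption \ref{as:seed} holds with a fixed $\alpha$. Also, $\|x(T)\|\le\alpha/2$ for a fixed $T$ whenever $\|x(0)\|\le1$.

Start from $x_v=a/\sqrt q$ and $x_e=0$. Then $x_e(t)=2aq^{-1/2}te^{-t}(\bar d_v-\bar d_w)$, where $\bar d$ is the time average of $d$ over $[0,t]$. The convex function $\sum_e(\bar d_v-\bar d_w)^2$ is maximized at a vertex of the cube, where it equals four times the size of a cut. If the maximum cut is $cq$, then
\[
\sup_{t,\,d(\cdot)}\|x(t)\|^2=a^2\psi(c),\qquad \psi(c)=\max_{t\ge0}e^{-2t}(1+16ct^2).
\]
For $c\ge3/4$ the maximum is attained at some $t>0$, since $13e^{-2}>1$. So $\psi$ is strictly increasing there. Choose $a$ with $a^2\psi(c_0)<1<a^2\psi(c_1)$. These strict inequalities survive a rational approximation of $a/\sqrt q$ with small relative error. A small fixed $\epsilon$ completes the reduction.
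\end{proof}

For fixed local data and fixed $\epsilon$, statement 1 of Theorem \ref{th:node} gives programs of size $N\exp(e^{O(T)})$ on any bounded-degree graph. Their feasibility with \eqref{eq:box} distinguishes $K\subseteq\R_{T,\epsilon}$ from $K\not\subseteq\R$. No algorithm can avoid this double exponential, if the exponential time hypothesis holds.

\begin{proposition}\label{pr:eth}
Assume the exponential time hypothesis. In case (N) with $\Delta=4$, $\alpha=1/8$, $\epsilon=1/100$ and suitable fixed $p,L$, no algorithm distinguishes $K\subseteq\R_{T,\epsilon}$ from $K\not\subseteq\R$ for boxes $K$ in time $N^{O(1)}2^{2^{T/4}}$. This holds for unperturbed networks that satisfy Assumption \ref{as:seed}.
\end{proposition}
\begin{proof}
Consider CNF formulas with $q$ clauses, at most three literals per clause and at most three occurrences per variable. By the sparsification lemma \cite{IPZ} and the usual copying of variables, the hypothesis implies that their satisfiability cannot be decided in time $2^{o(q)}$. Adding trivial clauses, we may take $q$ to be a power of two.

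By Weierstrass approximation there is a fixed rational polynomial $\phi$, divisible by $t^2$, such that
\[
0\le\phi\le2\ \text{ on }[-1,1],\qquad \phi(t)\le|t|/2000\ \text{ on }[-1,\tfrac18],\qquad \phi\ge1\ \text{ on }[\tfrac14,1].
\]
Each variable gets a node with $\dot x_v=-x_v$. The clauses are the leaves of a complete binary tree, and each node of this tree obeys
\[
\dot z=-z+49(\tfrac12-z)I .
\]
At a leaf, $I$ is the sum of $\phi(\pm x_v)$ over the literals of the clause. At an inner node, $I=\phi(z')\phi(z'')$, where $z',z''$ are its children. Put $h=25z^2$ at the root and $h_i=0$ elsewhere. Let $K$ be given by $|x_v|\le1/2$ and $z=0$. Trajectories from $K$ keep every $z$ in $[0,1/2]$. On the ball $\|x\|\le1/8$ the nonlinear terms are at most $\|x\|/2$. There the norm decays at rate at least $1/2$, and Assumption \ref{as:seed} holds.

Suppose that the formula is satisfiable, and start from the corresponding values $x_v=\pm1/2$. Every leaf has $I\ge1$ on $[0,0.1]$. If a node has $I\ge1$ on $[t,t+0.1]$, then $z(t+0.1)\ge0.49(1-e^{-5})$. Since $\dot z\ge-z$, it follows that $z\ge1/4$ on $[t+0.1,t+0.2]$. By induction on the level, the root reaches $1/4$ and violates its constraint. So $K\not\subseteq\R$.

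Suppose that the formula is unsatisfiable. Call a leaf \emph{quiet} when all its values $\pm x_v$ are at most $1/8$, and an inner node \emph{quiet} when one of its children is at most $1/8$. A quiet node satisfies $\dot z\le-z+1/16$. For each initial state in $K$, the signs of the $x_v$ falsify some clause. That leaf is always quiet, so it and all its ancestors stay below $1/16$. Hence $H\le1/4$ at all times.

Moreover, a node that is quiet from time $t$ on is at most $1/8$ from time $t+3$ on, and all leaves are quiet from time $3$ on. So $\|x\|\le1/8$ at time $6+3\log_2q$, and $\|x(T)\|\le1/16$ for $T=8+3\log_2q$. Thus $K\subseteq\R_{T,\epsilon}$.

Since $N=O(q)$ and $2^{T/4}=4q^{3/4}$, the supposed algorithm would decide satisfiability in time $2^{o(q)}$.
\end{proof}

The constants in our size bounds are large, and we report no numerical experiments. The bounds describe the worst case. By Theorem \ref{th:sound}, any feasible solution at any radius and order already gives a valid domain, so the hierarchy can be run from its lowest levels. For general finite networks, linear size is guaranteed only at a fixed horizon and margin. Proposition \ref{pr:eth} shows that the problem is already hard when the horizon grows like $\log N$.

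\section{Conclusion}\label{sec:con}
Treating the surroundings of a window as perturbations gives a sparse semi-definite hierarchy that converges to the maximal robust domain of uniform attraction. For bounded local data, a given attracted ball, and a fixed horizon and margin, its size is linear in the number of states. This holds on every bounded-degree graph for node-wise constraints, and on fractionally hyperfinite graphs for a Euclidean constraint. For node-wise constraints, the same programs characterize uniform local exponential stability and, under that stability, the attraction of symmetric boxes in infinite symmetric networks. It remains open to determine the exact dependence on the horizon for chains and planar networks.

\end{document}
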